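# Future Prediction Loss and the Number of Rises of the Randomness Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the future loss of Solomonoff's predictor add the complexity of the length, or of the randomness deficiency, of the past to a conditional complexity of the environment. For every computable measure and every past of positive probability, we replace this term by $\log n+KP(\lceil\log n\rceil)$. Here $n$ is the length of the longest strictly increasing subsequence of the rounded deficiencies of the prefixes. One may also count only at decidable sets of checkpoints and levels, paying for their description. In this form the bound contains both earlier ones, and on some strings it removes almost the whole deficiency term. We also prove a converse on every such past: the largest future loss over its checkpoints equals $\log n$, up to $O(\log\log n)$ and the conditional complexity of the measure and the checkpoint set.

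---

Let $M$ denote the a priori enumerable semimeasure on binary strings, and let $\mu$ be a computable measure. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$, and $\ell(x)$ for the length of $x$. Logarithms are binary. If $\mu(x)>0$, the *randomness deficiency* and the *level* of $x$ are
$$
d_\mu(x)=\log\frac{M(x)}{\mu(x)},\qquad j_\mu(x)=\lceil d_\mu(x)\rceil .
$$
After observing $x$, the predictor $M$ loses $\log\frac{\mu(y|x)}{M(y|x)}=d_\mu(x)-d_\mu(y)$ bits to $\mu$ on the way to a prolongation $y$. We study the *future loss*
$$
F_\mu(x)=\sup\{d_\mu(x)-d_\mu(y)\mid x\sqsubseteq y,\ \mu(y)>0\}.
$$
We give an upper bound (Theorem 1), a converse (Theorem 2), and a separation from the earlier bounds (Theorem 3). We write $KP$ for prefix complexity; see [7] for the standard facts about $KP$ and $M$.

Our starting point is Lemma 2 of the note [1], which bounds $F_\mu(x)$ by
$$
KPM(\mu|x)+KP(KPM(\mu|x))+KP(j_\mu(x))+O(1).
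$$
The complexity $KPM$ is recalled below. Chernov, Hutter and Schmidhuber [2, Theorems 1 and 7] prove
$$
F_\mu(x)\le KP(\mu|x)+KP(\ell(x))+O(1), \tag{1}
$$
$$
F_\mu(x)\le K_*(\mu|x*)+KP(j_\mu(x))+O(1), \tag{2}
$$
where $K_*$ is a variant of $KPM$ with $KPM\le K_*+O(1)$. They trace the unconditional form of (2) to An. Muchnik and A. Shen.

Dawid et al. [3] characterize the part of a gambler's maximal capital that can be insured, as a function of that maximum. Novikov [4] shows that the deficiency does fall by the logarithm of its supremum on some sequences. Like (2), these results concern the height reached by the deficiency. We count the steps in which it rose, whatever their size.

Recall the definition of $KPM$ from [1]. Consider enumerable sets of triples $\langle p,z,q\rangle$ in which $p$ and $z$ determine at most one $q$, and which are closed under prolonging $p$ and $z$. For an optimal such set, $KPM(q|z)$ is the least length of a $p$ with $\langle p,z,q\rangle$ in the set.

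This function is enumerable from above and does not increase when $z$ is prolonged. Descriptions of different objects under one condition are incomparable, so
$$
\sum_q2^{-KPM(q|z)}\le1. \tag{3}
$$
Also $KPM(q|z)\le KP(q)+O(1)$. Concatenating descriptions gives, for a fixed computable $\varphi$ and for $l\le\ell(z)$,
$$
\begin{aligned}
KPM(\varphi(q,a)|z)&\le KPM(q|z)+KP(a)+O(1),\\
KPM(q,l|z)&\le KP(q|z_{1:l})+KP(l)+O(1).
\end{aligned} \tag{4}
$$
Inside a complexity, a measure stands for any program enumerating it from below, and a decidable set for any program deciding it.

It is useful to inspect the deficiency only at selected moments, such as the ends of episodes, and to notice only selected levels. The next definition allows both.

**Definition 1.** Let $T$ be a set of strings, called *checkpoints*, let $D\subseteq\mathbb Z$, and let $\mu(x)>0$. An *ascent* in $x$ is a chain of checkpoints $z_1\sqsubset\dots\sqsubset z_n\sqsubseteq x$ such that, for every $i<n$, some $a\in D$ satisfies
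$$
j_\mu(z_i)<a\le j_\mu(z_{i+1}).
$$
The greatest length of an ascent in $x$ is denoted by $n_\mu^{T,D}(x)$. We omit $D$ if $D=\mathbb Z$, and omit $T$ too if all strings are checkpoints.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\mu$ be a computable measure and let $T,D$ be decidable. Suppose that $x\in T$, $\mu(x)>0$ and $j_\mu(x)\in D$. Then, for every integer $N\ge n_\mu^{T,D}(x)$,*
$$
F_\mu(x)\le KPM(\mu,T,D,N\,|\,x)+\log N+C .
$$

Take all checkpoints and all levels, and round $n=n_\mu(x)$ up to a power of two. By (4),
$$
F_\mu(x)\le KPM(\mu|x)+\log n+KP(\lceil\log n\rceil)+O(1). \tag{5}
$$
The earlier bounds come from other choices. With $T=\{0,1\}^{\ell(x)}$, $D=\mathbb Z$ and $N=1$ we get (1). With $T=\{0,1\}^*$, $D=\{j_\mu(x)\}$ and $N=2$ we get (2) with $KPM$ in place of $K_*$, and hence Lemma 2 of [1].

We need two technical lemmas. The first turns estimates on subtrees into a bound with $KPM$. It extends the mixing argument of [1, 2].

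**Lemma 1.** *Let $G_{q,u}(y)\ge0$ be enumerable from below, uniformly in $q,u,y$. Suppose that*

1. *$G_{q,u}(y)=0$ unless $u\sqsubseteq y$;*
2. *$G_{q,u}\ge G_{q,u'}$ whenever $u\sqsubseteq u'$;*
3. *$\sum_{y\in Y}G_{q,u}(y)\le M(u)$ for every finite prefix-free set $Y$.*

*Then $G_{q,u}(y)\le c\,2^{KPM(q|u)}M(y)$, with $c$ independent of $q,u,y$.*

**Proof.** Here and below, an empty maximum or supremum of nonnegative numbers is zero. Consider the enumerable function
$$
G(y)=\sum_{q,k}2^{-k}\max\{G_{q,u}(y)\mid u\sqsubseteq y,\ KPM(q|u)\le k\}.
$$
Let $U_{q,k}$ be the set of minimal strings $u$ with $KPM(q|u)\le k$. By condition 2, each nonempty maximum is attained in $U_{q,k}$.

Every semimeasure lies below some measure, obtained by distributing the missing mass. Fix a measure $\bar M\ge M$. For an infinite sequence $\omega$, let $KPM(q|\omega)$ be the minimum of $KPM(q|z)$ over its prefixes $z$. Inequality (3) remains true for $\omega$. So for finite prefix-free $Y$,
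$$
\sum_{y\in Y}G(y)\le\sum_{q,k}2^{-k}\sum_{u\in U_{q,k}}M(u)
\le\int\sum_q\ \sum_{k\ge KPM(q|\omega)}2^{-k}\,d\bar M(\omega)\le2 .
$$
Let $\nu(z)$ be the supremum of $\frac12\sum_{y\in Y}G(y)$ over finite prefix-free sets $Y$ of prolongations of $z$. Then $\nu$ is an enumerable semimeasure and $\nu\ge G/2$. Hence $G=O(M)$, and the term with $k=KPM(q|u)$ gives the claim. ∎

Condition 3 must hold for every $q$, including tuples of defective programs. We handle these by a convention.

After the usual correction, any program enumerates a semimeasure $\mu^-$. Fix a measure $\mu\ge\mu^-$, possibly noncomputable. If $\mu^-$ is a measure, then $\mu=\mu^-$. To *query* $\mu(z)$ with precision $\delta$, enumerate $\mu^-$ until its total mass at length $\ell(z)$ exceeds $1-\delta$. The current value $a$ at $z$ then satisfies $a\le\mu(z)<a+\delta$. Similarly, any program defines the set of inputs on which it answers "yes", and any other answer counts as "no".

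Thus every tuple of programs has associated objects $\mu,T,D$. A query about them may never be answered, but all answers received are correct. Our constructions use only completed computations. The proofs of condition 3 never assume that all queries are answered.

Fix a computable nondecreasing sequence $A_s$ of finitely supported rational semimeasures converging to $M$. The second lemma adjusts it so that the levels can be computed exactly.

**Lemma 2.** *Using queries to $\mu$, one can successively compute finitely supported rational semimeasures $0=M_0\le M_1\le\dots\le M$, vanishing where $\mu$ vanishes, together with the integers*
$$
j_s(z)=\left\lceil\log\frac{M_s(z)}{\mu(z)}\right\rceil\qquad\text{for }M_s(z)>0 .
$$
*If all queries are answered and $\mu(z)>0$, then $M_s(z)\to M(z)$, and $j_s(z)=j_\mu(z)$ for all large $s$.*

**Proof.** At stage $s\ge1$, query all strings of length at most $s$ with precision $2^{-s}$. Let $P_s$ consist of all prefixes of the strings found so far to have positive measure.

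Search for a rational $\theta_s\in(1-2^{-s},1-2^{-s-1})$ such that no number $\theta_sA_s(z)/\mu(z)$ with $z\in P_s$ is an integer power of two. Only finitely many values are excluded. Sufficiently precise queries confirm any other value and determine the required ceilings.

Put $M_s=\theta_sA_s$ on $P_s$ and $M_s=0$ elsewhere. This is a semimeasure because $P_s$ is closed under prefixes. Monotonicity and convergence are clear. The levels stabilize because the ceiling function is continuous from the left. ∎

We put $j_s(z)=-\infty$ when $M_s(z)=0$. Then $j_s(z)$ is nondecreasing in $s$.

**Proof of Theorem 1.** We first describe the plan. A computable predictor could set aside a fraction $1/N$ of its mass at each new record of the deficiency, and let that mass follow $\mu$ forever. This is the idea of sleeping experts [5]. For $M$ the records are not known. They move during the enumeration, and one branch may carry many different records at different stages.

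We pay for all of them, provided that no ascent longer than $N$ is visible at the time. Each payment is charged to the mass that reached the string during a certain interval of stages. It turns out that the same mass is charged at most $2N$ times.

Now we give the details. Fix $q=\langle\mu,T,D,N\rangle$ with $N\ge1$. Call a stage $s$ *admissible* for $z$ if $M_s(z)>0$ and $z$ has no ascent longer than $N$ when $j_s$ is used in place of $j_\mu$. Such a stage is also admissible for every prefix of $z$.

A pair $(z,i)\in T\times D$ is *marked* if $i\le j_s(z)$ for some stage $s$ admissible for $z$. Put
$$
g_u(y)=\sup\{2^i\mid (z,i)\text{ is marked},\ u\sqsubseteq z\sqsubseteq y\}.
$$
We claim that for every finite prefix-free $Y$,
$$
\sum_{y\in Y}g_u(y)\mu(y)\le 8N\,M(u). \tag{6}
$$
It suffices to prove this when only finitely many stages are considered.

*Leaders.* For a string $z$ occurring in a marked pair, let $s(z)$ be its last admissible stage. Let $e(z)$ be the largest $i$ with $(z,i)$ marked. Thus $e(z)$ is the largest element of $D$ not exceeding $j_{s(z)}(z)$.

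Call such a string $z\sqsupseteq u$ a *leader* if $e(z)>e(z')$ whenever $u\sqsubseteq z'\sqsubset z$ and $e(z')$ is defined. There are finitely many leaders. Every nonzero value $g_u(y)$ equals $2^{e(z)}$ for some leader $z\sqsubseteq y$. Therefore the left side of (6) is at most
$$
\sum_{z\text{ a leader}}2^{e(z)}\mu(z).
$$

For a leader $z$, let $h(z)$ be the last stage with $j_{h(z)}(z)\le e(z)-2$. It exists since $j_0=-\infty$, and $h(z)<s(z)$. We have $M_{s(z)}(z)>2^{e(z)-1}\mu(z)$ and $M_{h(z)}(z)\le2^{e(z)-2}\mu(z)$. Hence
$$
2^{e(z)}\mu(z)\le4\Delta(z),\qquad\text{where }\Delta(z)=M_{s(z)}(z)-M_{h(z)}(z). \tag{7}
$$

*Overlaps.* Fix a leader $z$ and put $s=s(z)$. Let $z_1\sqsubset\dots\sqsubset z_m=z$ be all the leaders $z'\sqsubseteq z$ with $h(z')<s$. We show that $m\le2N$.

The stage $s$ is admissible for $z_i$, and $e(z_{i+1})$ is an element of $D$ greater than $e(z_i)$. Hence $j_s(z_i)<e(z_{i+1})$. Since $s>h(z_{i+2})$, we also have $j_s(z_{i+2})\ge e(z_{i+2})-1\ge e(z_{i+1})$. Thus
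$$
j_s(z_i)<e(z_{i+1})\le j_s(z_{i+2})\qquad(1\le i\le m-2).
$$
So $z_1,z_3,z_5,\dots$ is an ascent at stage $s$. Admissibility gives $\lceil m/2\rceil\le N$.

*Colouring.* Colour the leaders with $2N$ colours, in order of increasing length, giving $z$ a colour different from those of $z_1,\dots,z_{m-1}$. Then
$$
z'\sqsubset z\text{ have the same colour}\quad\Longrightarrow\quad s(z)\le h(z').
$$
(Compare the colouring of a tree by antichains in [6], credited there to Vovk and Pavlovic. Here comparable strings may share a colour if their intervals of stages are disjoint.)

Each colour class is a forest under the prefix order. The children $z$ of a vertex $z'$ of this forest are incomparable, so
$$
\sum_zM_{s(z)}(z)\le\sum_zM_{h(z')}(z)\le M_{h(z')}(z').
$$
Thus the sum of $\Delta$ over the class telescopes. It is at most the sum of $M_{s(z)}(z)$ over the roots, which is at most $M(u)$. Summing over the $2N$ colours and using (7) proves (6).

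*Conclusion.* Apply Lemma 1 to
$$
G_{q,u}(y)=\frac{g_u(y)\,\mu^-(y)}{8N}.
$$
For defective $q$, use only those marks that are confirmed by queries. Conditions 1 and 2 are evident, and condition 3 follows from (6).

Under the hypotheses of the theorem, the levels of all prefixes of $x$ are eventually correct. Hence $(x,j_\mu(x))$ is marked. For every $y\sqsupseteq x$ we obtain
$$
\frac{2^{d_\mu(x)}\mu(y)}{8N}\le G_{q,x}(y)\le c\,2^{KPM(q|x)}M(y).
$$
Taking logarithms completes the proof. ∎

The lower bounds in [2, 4] use specially constructed sequences. For the number of rises there is a converse on every past of positive probability. It concerns the worst checkpoint so far, since the loss at an individual checkpoint can be small for other reasons, as (1) shows. For $x\in T$ with $\mu(x)>0$, put
$$
F_\mu^T(x)=\max\{F_\mu(z)\mid z\sqsubseteq x,\ z\in T\}.
$$

**Theorem 2.** *There is a constant $C$ with the following property. Let $\mu$ be a computable measure, let $T$ be decidable, and let $x\in T$ with $\mu(x)>0$. Let $u$ be the shortest prefix of $x$ in $T$, and put $n=n_\mu^T(x)$. Then*
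$$
\bigl|F_\mu^T(x)-\log n\bigr|\le KPM(\mu,T\,|\,u)+C\log\log(n+3).
$$

**Proof.** For the upper bound, apply Theorem 1 at each checkpoint $z\sqsubseteq x$, with $D=\mathbb Z$ and $N=2^{\lceil\log n\rceil}$. Then use (4) and $u\sqsubseteq z$.

The reason for the lower bound is this. If $F_\mu(z)\le k$, then a fraction $2^{-k}$ of $M(z)$ follows $\mu$ forever. So little mass can pass through many more than $2^k$ such records, and universality of $M$ should exclude this altogether. However, $F_\mu(z)\le k$ cannot be verified in finite time. We verify it up to a depth beyond which the strings accepted so far contribute almost nothing.

For a finitely supported function $\gamma\ge0$ on strings, put
$$
H(\gamma,z)=\int_{\omega\sqsupset z}\max\{\gamma(v)\mid z\sqsubseteq v\sqsubset\omega\}\,d\mu(\omega).
$$
Define $H_m(\gamma,z)$ in the same way, with the extra restriction $\ell(v)\le m$. Both are nondecreasing in $\gamma$. For rational $\gamma$ they are finite rational combinations of values of $\mu$, so they can be approximated by queries. Put $\varepsilon(z)=4^{-\ell(z)}$.

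*The construction.* The parameters are $\mu$, $T$ and an integer $k\ge0$. Fix a computable list in which every pair $(y,m)$ with $m\ge\ell(y)$ occurs infinitely often. Start with $\gamma=0$.

At stage $s$, take the $s$-th pair $(y,m)$. Do nothing unless $y\in T$ and $M_s(y)>0$. In that case form $\gamma'$ from $\gamma$ by setting
$$
\gamma'(z)=2^{j_s(z)-k-1}\quad\text{for all checkpoints }z\sqsubseteq y .
$$
For each of these $z$, perform two tests.

- **(a)** For every $v\sqsupseteq z$ of length $m$, the inequality $A_s(v)>\gamma'(z)\mu(v)$ is confirmed by a query of precision $2^{-s}$.
- **(b)** An approximation to $H(\gamma',z)-H_m(\gamma',z)$, with error below $\varepsilon(z)/4$, is less than $\varepsilon(z)/2$.

If all tests succeed, *accept* $y$ and replace $\gamma$ by $\gamma'$. The function $\gamma$ never decreases, since $j_s$ does not.

*Step 1. There is an absolute constant $c_0$ such that $H(\gamma,w)\le c_0M(w)$ at all stages and for all strings $w$.*

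Fix a stage. By downward induction on length within the finite support of $\gamma$, we show that
$$
H(\gamma,z)\le M(z)+\sum_{v\sqsupseteq z}\varepsilon(v)\qquad\text{if }\gamma(z)>0. \tag{8}
$$
Consider the last acceptance so far of a string $y\sqsupseteq z$, and let $m$ be its depth parameter. Since then, $\gamma$ has not changed on $z$ or its prolongations.

Let $Z$ be the set of minimal strings $v\sqsupset z$ with $\ell(v)\le m$ and $\gamma(v)>\gamma(z)$. Let $V$ consist of the strings $v\sqsupseteq z$ of length $m$ with no prefix in $Z$. By test (b),
$$
H(\gamma,z)\le\varepsilon(z)+H_m(\gamma,z)
\le\varepsilon(z)+\sum_{v\in Z}H(\gamma,v)+\sum_{v\in V}\gamma(z)\mu(v).
$$
Apply the induction hypothesis on $Z$. On $V$, test (a) gives $\gamma(z)\mu(v)\le M(v)$. Since $Z\cup V$ is prefix-free, (8) follows.

Summing (8) over the minimal prolongations of $w$ in the support gives $H(\gamma,w)\le M(w)+2\cdot4^{-\ell(w)}$. This is $O(M(w))$, because $M$ dominates the uniform measure.

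*Step 2. Under the hypotheses of the theorem, if $F_\mu^T(x)\le k$, then $x$ is accepted infinitely often.*

Let $z$ range over the finitely many checkpoints that are prefixes of $x$. Let $\gamma^{(s)}$ be the function $\gamma$ at the beginning of stage $s$, with its value at each such $z$ replaced by $2^{j_\mu(z)-k-1}$. At large stages that consider $x$, we have $\gamma'=\gamma^{(s)}$.

Each sequence $H(\gamma^{(s)},z)$ is nondecreasing, and it is bounded by Step 1. Choose $s_0$ after which each of them grows by less than $\varepsilon(z)/4$. Choose $m\ge\ell(x)$ at least as large as all lengths in the support of $\gamma^{(s_0)}$. For $s\ge s_0$,
$$
H_m(\gamma^{(s)},z)\ge H(\gamma^{(s_0)},z)>H(\gamma^{(s)},z)-\varepsilon(z)/4 .
$$
So test (b) succeeds at all late occurrences of $(x,m)$.

Since $F_\mu(z)\le k$ and $d_\mu(z)>j_\mu(z)-1$, we have
$$
M(v)>2^{j_\mu(z)-k-1}\mu(v)\qquad\text{for all }v\sqsupseteq z .
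$$
This includes the case $\mu(v)=0$, as $M$ is positive. Only finitely many $v$ have length $m$. Hence test (a) also succeeds at all late occurrences of $(x,m)$.

*Step 3. Accepted strings with many records have small mass.*

Call a checkpoint $z$ an *$s$-record* if $M_s(z)>0$ and $j_s(z)>j_s(z')$ for every checkpoint $z'\sqsubset z$. Fix an integer $r\ge0$, a string $w$ and a finite prefix-free set $Y$. Suppose that each $y\in Y$ is accepted at some stage $s_y$, that at least $2^r$ of its prefixes are $s_y$-records, and that all checkpoints $z\sqsubseteq y$ prolong $w$. We claim that
$$
\sum_{y\in Y}M_{s_y}(y)\le c_0\,2^{k-r+2}M(w). \tag{9}
$$

Let $Y_i$ consist of those $y\in Y$ that have a prefix $z_i(y)$ which is an $s_y$-record with $j_{s_y}(z_i(y))=i$. Each $y$ belongs to at least $2^r$ of these sets. Let $Z_i$ be the set of minimal strings among the $z_i(y)$, $y\in Y_i$.

Fix $z\in Z_i$. If $y\in Y_i$ prolongs $z$, then $z\sqsubseteq z_i(y)$ by minimality. The record property gives $j_{s_y}(z)\le i$. Taking $s$ to be the largest of these stages $s_y$, we get
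$$
\sum_{y\in Y_i,\ y\sqsupseteq z}M_{s_y}(y)\le M_s(z)\le2^i\mu(z).
$$

After all the stages $s_y$, we have $\gamma(z)\ge2^{i-k-1}$ for $z\in Z_i$. An infinite sequence meets each $Z_i$ at most once, and a finite sum of distinct powers of two is at most twice its largest term. Therefore
$$
2^r\sum_{y\in Y}M_{s_y}(y)\le\sum_i\sum_{z\in Z_i}2^i\mu(z)\le2^{k+2}H(\gamma,w).
$$
Step 1 now gives (9).

*Conclusion.* For $q=\langle\mu,T,k,r\rangle$, put
$$
G_{q,w}(y)=c_0^{-1}2^{r-k-2}\sup_sM_s(y).
$$
The supremum is over the stages $s$ at which $y$ is accepted and has at least $2^r$ prefixes that are $s$-records. If some checkpoint $z\sqsubseteq y$ does not prolong $w$, put $G_{q,w}(y)=0$ instead. Accepted strings are checkpoints, so conditions 1 and 2 of Lemma 1 hold. Condition 3 is (9).

Take $k=\lceil F_\mu^T(x)\rceil$. Let $R$ be the number of prefixes of $x$ that are records for the true levels $j_\mu$, and take $r=\lfloor\log R\rfloor$. By Step 2,
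$$
G_{q,u}(x)=c_0^{-1}2^{r-k-2}M(x).
$$
Lemma 1 and (4) yield
$$
r\le k+KPM(\mu,T|u)+KP(k)+KP(r)+O(1). \tag{10}
$$

The level of a checkpoint $z\sqsubseteq x$ lies in $[J-k,J]$, where $J$ is the level of the last record at or before $z$. So these checkpoints have at most $(k+1)R$ distinct levels. Hence
$$
R\le n\le(k+1)R .
$$
If $k\ge\log n$, the required lower bound is immediate. Otherwise $k,r\le\log n$, and the bound follows from (10) and $\log n\le r+1+\log(k+1)$. ∎

Next we compare Theorem 1 with (1) and (2), after strengthening those bounds in two ways. They can be applied at any prefix $z$ of $x$, since
$$
F_\mu(x)\le F_\mu(z)+d_\mu(x)-d_\mu(z).
$$
We also let them describe the length or the level conditionally on the past. Even then the gain can be almost the whole deficiency term, which is at most $\log d+O(\log\log d)$ at a large deficiency $d$.

**Theorem 3.** *Let $\lambda$ be the uniform measure, and let $T$ be the set of strings whose length is a square. There is a sequence of strings $x\in T$ with $d_\lambda(x)\to\infty$ and $n_\lambda^T(x)=O(1)$, and hence with $F_\lambda(x)=O(1)$, such that every $z\sqsubseteq x$ satisfies*
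$$
\min\{KPM(\ell(z)|z),\,KPM(j_\lambda(z)|z)\}+d_\lambda(x)-d_\lambda(z)
\ge\log d_\lambda(x)-O(\log\log d_\lambda(x)).
$$

**Proof.** The string $x$ will consist of many typical episodes followed by one very atypical episode whose number is hard to describe.

Construct an infinite sequence $\alpha$ by always passing to a child with the smaller value of $M$. Then $M(\alpha_{1:l})\le2^{-l}$, so the deficiencies of its prefixes lie in a fixed interval $[-c,0]$. Consequently, for any set of checkpoints, a string whose proper checkpoint prefixes all lie on $\alpha$ has only ascents of length $O(1)$.

Fix a large $k$ and put $m=2^{k+1}$. The set
$$
V=\{z\mid \ell(z)=i^2\text{ and }KPM(i|z)\le k\text{ for some }i\ge0\}
$$
is enumerable given $k$. By monotonicity and (3), no string has more than $2^k$ prefixes in $V$.

For $t=m,m-1,\dots,2^k$, search for a prolongation $w_t$ of $\alpha_{1:t^2}$, of length $(m+1)^2$, whose prefixes of lengths $i^2$ belong to $V$ for all $t+2\le i\le m+1$. Each search uses only $k$ and $\alpha_{1:t^2}$. Let $x_t$ be the prefix of $w_t$ of length $(t+1)^2$.

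The search succeeds for $t=m$. If it succeeds for $t$ and $x_t\in V$, then it succeeds for $t-1$, since $w_t$ is a candidate. If all the $x_t$ were in $V$, then $w_{2^k}$ would have $2^k+1$ prefixes in $V$. So some $x=x_t$ is defined and lies outside $V$. For this string, $n_\lambda^T(x)=O(1)$ and
$$
KPM(t+1|x)>k\ge\log t-1. \tag{11}
$$

Since $x$ is computable from $\alpha_{1:t^2}$ and $k$, we have $M(x)\ge2^{-t^2-c_1\log t}$ for a constant $c_1$. Thus, for $\alpha_{1:t^2}\sqsubseteq z\sqsubseteq x$,
$$
\ell(z)-t^2-c_1\log t\le d_\lambda(z)\le\ell(z)-t^2. \tag{12}
$$
In particular $d_\lambda(x)=2t+O(\log t)$.

Let $z\sqsubseteq x$ and $b=\ell(x)-\ell(z)$. If $b>(c_1+1)\log t$, then for large $t$,
$$
d_\lambda(z)\le\max\{0,\,2t+1-b\}\le d_\lambda(x)-\log t,
$$
and we are done.

Otherwise $\ell(z)=(t+1)^2-O(\log t)$, and (12) gives $j_\lambda(z)=2t+O(\log t)$. Either number determines $t+1$ with $O(\log\log t)$ further bits. By (4), (11) and monotonicity, both complexities in the statement are at least $\log t-O(\log\log t)$.

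Finally, apply Theorem 1 at $z$ with $D=\mathbb Z$ and the checkpoints $\{v\mid \ell(v)+b\text{ is a square}\}$. All earlier checkpoints of $z$ lie on $\alpha$, so
$$
d_\lambda(z)-d_\lambda(x)\le F_\lambda(z)\le KP(b)+O(1)=O(\log\log t).
$$
This proves the required inequality. ∎

We close by noting that the second-order term in (5) is exact in the worst case. The strings used are those of [2, Lemmas 3 and 5].

**Lemma 3.** *For the uniform measure and every integer $N\ge1$,*
$$
\sup\{F_\lambda(x)\mid n_\lambda(x)\le N\}=\log N+KP(\lceil\log N\rceil)+O(1).
$$

**Proof.** The upper bound is Theorem 1 with $N$ rounded up to a power of two.

For $t<N$ we have $n_\lambda(0^t)\le N$. The values $M(0^t)$ are bounded away from zero. The strings $0^t1$ form a decidable prefix-free set, so $M(0^t1)=O(2^{-KP(t)})$ by the coding theorem. Hence $F_\lambda(0^t)\ge KP(t)-O(1)$. It remains to use the standard fact that the largest prefix complexity of an $m$-bit string is $m+KP(m)+O(1)$. ∎
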